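# The Price of a Well-Conditioned Homeomorphism: A Tight Query–Distortion Trade-off for High-Dimensional Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Homeomorphic methods avoid projections by mapping the unit ball onto a convex constraint set. Their guarantees depend on the distortion of the map. For a set between concentric balls of radii $1$ and $\Lambda$, the gauge mapping costs one call to a gauge oracle and has distortion $O(\Lambda^2)$. We determine how much a more expensive map can gain in high dimension. Suppose that an evaluation makes $k$ gauge calls and returns a feasible point within $\Lambda/16$ of the true image. In every dimension $n$ with $k\log(n\Lambda)\le n$, the best worst-case distortion is
$$\Theta\big(\Lambda+\Lambda^2/\sqrt k\big).$$
The lower bound allows randomized evaluation and unlimited preprocessing that stores $n\exp(n/(2000\Lambda^2))$ bits. The upper bound is attained by explicit **envelope mappings**, whose call count is independent of $n$ and polynomial in the inverse relative accuracy. We also show that rotation-equivariant homeomorphisms evaluated exactly and deterministically, without preprocessing, have worst-case distortion $\Omega(\Lambda^2)$ even with $(n-2)/3$ calls.

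## 1 Introduction

Projecting onto a convex set can be the most expensive step of a first-order method. Hom-PGD (Liu et al., 2025) removes this step by writing the set as the image of the unit ball under a homeomorphism $\Psi$. Hom-PALM (Anonymous, 2027) adds equality constraints and acceleration. Both use the gauge mapping, which rescales each ray from an interior point.

The change of variables has a cost of its own. The constants in both analyses depend on the bi-Lipschitz constants of $\Psi$, and for the gauge mapping their ratio can be quadratic in the aspect ratio $\Lambda$. Anonymous (2027, Section 6) identifies the search for better maps as a basic problem for this approach. A replacement is useful only if it remains cheap to evaluate. We therefore ask: *how well conditioned can a reparameterization be, given the work allowed for each evaluation?*

We answer this question up to universal constants, in high dimension and at fixed relative accuracy.

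**Table 1:** Worst-case distortion. Section 4 gives the precise assumptions.

| Reference | Maps | Gauge calls | Evaluation | Distortion |
|---|---|---|---|---|
| Liu et al. (2025) | gauge mapping | $1$ | exact | $O(\Lambda^2)$ |
| Thm. 1 | all homeomorphisms, bounded storage | $k\le n/\log(n\Lambda)$ | feasible, error $\Lambda/16$ | $\Omega(\Lambda^2/\sqrt k)$ |
| Thm. 2 | envelope mappings | $O(k\epsilon^{-7})$, $k\le\Lambda^2$ | feasible, error $\epsilon\Lambda$ | $O(\Lambda^2/\sqrt k)$ |
| Thm. 3 | equivariant, no storage | $k\le(n-2)/3$ | exact, deterministic | $\Omega(\Lambda^2)$ |

▷ **Cheap maps are badly conditioned.** The lower bound makes no assumption on the form of the map. It applies to learned maps and to preconditioned maps within the storage budget. As a bound on the Lipschitz constant, it needs neither injectivity nor exact surjectivity.

▷ **The lower bound is attained.** One family of maps covers the whole range from $k=1$ to $k=\Lambda^2$. Along this range, the number of calls times the squared distortion is of order $\Lambda^4$. The gauge mapping already minimizes this product up to a constant.

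## 2 Problem Statement and Oracle Model

Let $\mathcal B$ be the Euclidean unit ball of $\mathbb R^n$, where $n\ge2$, and let $\Lambda\ge2$. We consider compact convex sets with
$$\mathcal B\subseteq\mathcal C\subseteq\Lambda\mathcal B. \tag{1}$$
The gauge $\gamma_{\mathcal C}(x)=\inf\{\lambda>0:x\in\lambda\mathcal C\}$ is convex and $1$-Lipschitz. A *gauge call* at $x$ returns $\gamma_{\mathcal C}(x)$ and one subgradient, chosen by the oracle. It therefore also supplies separation. A *membership call* reports whether $x\in\mathcal C$.

**Definition 2.1 (Scheme).** A scheme assigns to each set satisfying (1) a map $\Psi_{\mathcal C}:\mathcal B^N\to\mathcal C$, where $\mathcal B^N$ is the unit ball of $\mathbb R^N$, and a stored string $\sigma_{\mathcal C}\in\{0,1\}^S$. Both may depend on $\mathcal C$ in any way.

A single algorithm, the *evaluator*, receives $z$, $\sigma_{\mathcal C}$ and oracle access to $\mathcal C$. It has *accuracy* $\epsilon$ if it returns a point
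$$y\in\mathcal C\quad\text{with}\quad\|y-\Psi_{\mathcal C}(z)\|\le\epsilon\Lambda .$$
A randomized evaluator must do so with probability at least $1/2$ for each $\mathcal C$ and $z$. Only oracle calls are counted.

We require $y\in\mathcal C$ because feasibility is the purpose of reparameterization. The string models preprocessing, such as a better center, a rounding matrix or trained network weights.

A scheme is *homeomorphic* if $N=n$ and each $\Psi_{\mathcal C}$ is a homeomorphism onto $\mathcal C$. It is *equivariant* if $\Psi_{U\mathcal C}(Uz)=U\Psi_{\mathcal C}(z)$ for every orthogonal $U$.

### 2.1 Distortion and Gauge Mapping Background

The distortion of a homeomorphism $\Psi:\mathcal B\to\mathcal C$ is $D=\kappa_2/\kappa_1$, where $\kappa_1,\kappa_2$ are the best constants in
$$\kappa_1\|z-z'\|\le\|\Psi(z)-\Psi(z')\|\le\kappa_2\|z-z'\|.$$
By invariance of domain, $\Psi$ maps the sphere onto $\partial\mathcal C$. Hence $\mathcal C$ contains the ball of radius $\kappa_1$ about $\Psi(0)$, and
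$$\kappa_1\le\operatorname{inradius}(\mathcal C),\qquad \kappa_2\ge\tfrac12\operatorname{diam}(\mathcal C). \tag{2}$$
In particular, $D\ge\Lambda$ for the slab $\mathcal C_0=\{x\in\Lambda\mathcal B:|x_1|\le1\}$.

The gauge mapping $z\mapsto\|z\|z/\gamma_{\mathcal C}(z)$ is equivariant. It has $\kappa_1\ge1/2$ and $\kappa_2\le2\Lambda+\Lambda^2$ (Liu et al., 2025; Anonymous, 2027, Proposition B.5), so $D\le4\Lambda^2$. Appendix A discusses other related work.

## 3 Envelope Mappings

The construction enlarges the set, maps radially onto the enlargement, and returns to the original set along a flow. We describe it first for boundaries.

### 3.1 Homeomorphism Construction

Let $\mathcal K$ be a compact convex set between the centered balls of radii $1$ and $R$, with gauge $\gamma$. Put $\psi(u)=\|u\|+\frac12\|u\|^2$. For $t\ge1$, define
$$g_t(x)=\min_u\{\gamma(x-tu)+\psi(u)\}, \tag{3}$$
and let $u_t(x)$ be the unique minimizer. Since $\gamma$ is $1$-Lipschitz, $g_1=\gamma$ and $u_1=0$.

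**Definition 3.1 (Boundary map).** Fix $\rho\in[1,R]$. For a unit vector $z$, let $\tau^*>0$ satisfy $g_\rho(\tau^*z)=1$. Solve
$$\dot x(t)=u_t(x(t)),\qquad x(\rho)=\tau^*z \tag{4}$$
backward to $t=1$, and set $\Theta(z)=x(1)$.

**Definition 3.2 (Envelope mapping).** Given $\mathcal C$ and $\rho\in[1,\Lambda]$, let $\Theta$ be the boundary map of
$$\mathcal K=\{(x,s)\in\mathbb R^{n+1}:\gamma_{\mathcal C}(x)+|s|\le\sqrt2\},\qquad R=\sqrt2\Lambda .$$
The envelope mapping is $\Psi^\rho_{\mathcal C}=P\circ\Theta\circ E$, where
$$E(z)=\frac{(2z,\,1-\|z\|^2)}{1+\|z\|^2},\qquad P(x,s)=\frac{x}{\sqrt2}.$$

### 3.2 Evaluation

Problem (3) is $1$-strongly convex. Given a tolerance $h$, the subgradient method finds $\tilde u$ with objective gap at most $h^2/2$ in $O(t^2/h^2)$ gauge calls (Appendix B.2). We call this routine $\mathrm{Solve}(t,x)$.

> **Algorithm 1: Evaluation of $\Theta$**
>
> **Input:** unit vector $z$, parameter $\rho$, tolerance $h$.
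>
> 1. Set $[\tau_-,\tau_+]=[0,R]$. Repeat $\lceil2\log_2(1/h)\rceil$ times: run $\mathrm{Solve}(\rho,\tau z)$ at the midpoint $\tau$. If the objective value found is at most $1$, set $\tau_-=\tau$. Otherwise set $\tau_+=\tau$.
> 2. Set $y=\tau_-z$ and $t=\rho$.
> 3. While $t>\max\{1,hR\}$: put $\tilde u=\mathrm{Solve}(t,y)$ and $t'=\max\{1,t/(1+h)\}$, then update $y\leftarrow y-(t-t')\tilde u$ and $t\leftarrow t'$.
> 4. Put $p=y-t\,\mathrm{Solve}(t,y)$.
>
> **Output:** $p/\max\{1,\gamma(p)\}$.

## 4 Theoretical Guarantees and Complexity

Throughout, $k\ge1$ is an integer. Constants hidden in $O$, $\Omega$ and $\Theta(\cdot)$ are universal.

### 4.1 Lower Bound for General Schemes

**Theorem 1.** *There is a universal $c>0$ with the following property. Suppose that*
$$k\log(n\Lambda)\le n,\qquad S\le n\exp\!\Big(\frac{n}{2000\Lambda^2}\Big),\qquad N\ge n .$$
*Consider a scheme in which every point of $\mathcal C$ is within $\Lambda/32$ of the image of $\Psi_{\mathcal C}$. Suppose that its evaluator, possibly randomized, has accuracy $1/16$ and makes at most $k$ gauge calls and $n$ membership calls. Then some origin-symmetric $\mathcal C$ satisfying (1), with inradius at most $4$, has*
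$$\operatorname{Lip}(\Psi_{\mathcal C})\ge c\,\Lambda\Big(\frac{\Lambda}{\sqrt k}\Big)^{n/N}.$$
*For a homeomorphic scheme, this gives $D\ge c\Lambda^2/(4\sqrt k)$.*

**Remarks.** **(a)** Take $k=1$. Under the stated conditions, $n$ membership calls per evaluation improve on the gauge mapping by at most a constant factor. **(b)** Any fixed polynomial storage budget is covered once $n\ge A\Lambda^2\log n$, with $A$ depending on the polynomial. **(c)** The Lipschitz bound also applies to retractions of $\Lambda\mathcal B$ onto $\mathcal C$, after rescaling the input, and to smoothed maps onto close inner approximations of $\mathcal C$.

**Proof idea.** An $L$-Lipschitz map reaches the vicinity of each far corner of $\mathcal C$ from one of $O(L/\Lambda)^N$ fixed inputs. We build sets on which feasible points near the corners reveal the corners to within $O(\sqrt k)$. This is about $n\log(\Lambda/\sqrt k)$ bits per corner. The facet normals come from a short public list, so $k$ gauge calls supply only $O(n)$ bits. There are also so many corners that the stored string supplies only $O(n)$ bits for each. The remaining information must come from the input, which forces $L$ to be large. Appendix C gives the proof.

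### 4.2 Matching Upper Bound

**Theorem 2.** *For every $n\ge2$ and $\rho\in[1,\Lambda]$, the envelope mappings form an equivariant homeomorphic scheme with*
$$\kappa_1\ge\tfrac13,\qquad\kappa_2\le8\Lambda^2/\rho .$$
*For every $\epsilon\in(0,1/2]$, they have a deterministic evaluator of accuracy $\epsilon$ that makes $O(\rho^2\epsilon^{-7})$ gauge calls and uses no stored string.*

The proof is in Appendix B. For given $\rho$ and $\epsilon$, the bound on calls depends on neither $n$ nor $\Lambda$.

**Corollary 4.1 (Query–distortion trade-off).** *Suppose that $k\log(n\Lambda)\le n$. Among homeomorphic schemes with accuracy $1/16$ and at most $k$ gauge calls, the optimal worst-case distortion is $\Theta(\Lambda+\Lambda^2/\sqrt k)$. This holds with or without the storage, randomization and membership calls allowed in Theorem 1.*

*Proof.* Theorem 1 and the slab $\mathcal C_0$ give the lower bound. Let $A\rho^2$ bound the number of calls in Theorem 2 at $\epsilon=1/16$. If $k\ge A$, take $\rho=\min\{\Lambda,\sqrt{k/A}\}$. Otherwise use the gauge mapping. ∎

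### 4.3 Exact and High-Accuracy Evaluation

The evaluator in Theorem 2 is approximate. In high dimension, equivariant schemes of this kind cannot avoid approximation.

**Theorem 3.** *Let $n\ge3k+2$ and $\delta\in[0,1]$. Suppose that an equivariant homeomorphic scheme has a deterministic evaluator that uses no stored string, makes at most $k$ gauge calls, and returns a point within $\delta$ of $\Psi_{\mathcal C}(z)$. The point need not be feasible. Then some $\mathcal C$ satisfying (1) has*
$$D\ge\frac{\Lambda^2}{38\,(2+\delta^{1/2}k^{1/4})}.$$
*In particular, exact evaluation forces $D\ge\Lambda^2/76$.*

The proof is in Appendix D.

### 4.4 Complexity Analysis

Let $f$ be $L_f$-smooth and $\mu_f$-strongly convex. Lemma D.1 of Anonymous (2027) gives $f\circ\Psi$ a smoothness bound of at least $\kappa_2^2L_f$ and a quadratic growth constant $\mu_f\kappa_1^2/2$. The condition number certified by these bounds is therefore at least $2D^2L_f/\mu_f$.

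An iteration bound proportional to this condition number, multiplied by the $k$ calls per evaluation, contains the factor $kD^2$. A bound proportional to its square root contains $kD$. Under the assumptions of Theorem 1, the worst-case values satisfy
$$kD^2=\Omega(\Lambda^4),\qquad kD=\Omega(\sqrt k\,\Lambda^2).$$
The gauge mapping minimizes both factors up to constants.

## 5 Limitations

The lower bounds concern worst-case sets in high dimension. They leave room for better maps on structured families, and for preprocessing when $n$ is small compared with $\Lambda^2$. They constrain analyses based on global distortion and are not lower bounds on the iteration count of an optimizer.

The dependence on $\epsilon$ in Theorem 2 is not optimized. We do not prove that envelope mappings have the Lipschitz Jacobian assumed by Hom-PALM. The trade-off for many more than $n$ membership calls remains open.

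## A Related Work

**Reparameterization.** Radial maps enforce constraints in learning (Tabas & Zhang, 2022; Tordesillas et al., 2023) and in optimization (Liu et al., 2025; Anonymous, 2027). Liang et al. (2023) pose the minimum-distortion homeomorphism problem and approach it by training invertible networks. Our contribution is the relation between attainable distortion and the cost of evaluation.

**Oracle lower bounds.** Vempala (2026) proves a membership lower bound for linear optimization by hiding a long direction of a convex body. Liu et al. (2026) prove one for isotropic rounding. These results concern a task performed once. Theorem 1 allows any such task as preprocessing, provided that its result fits in the storage budget.

**Techniques.** Counting a net of a Lipschitz parameterization underlies the theory of Lipschitz widths (Petrova & Wojtaszczyk, 2023). Our treatment of storage is a compression argument in the style of Gennaro & Trevisan (2000). The list of facet normals resembles random codebooks for gradient quantization (Gandikota et al., 2021), and we use Maurey's sampling argument (Pisier, 1981). Theorem 3 uses a resisting oracle built from rotations (Nemirovski & Yudin, 1983; Carmon et al., 2020). That inward normal motion through nested convex sets is nonexpansive is classical (Moreau, 1977; Sharafutdinov, 1977).

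## B Properties and Computation of Envelope Mappings

### B.1 Bi-Lipschitz Bounds

The function $g_t$ is convex, and $g_t(0)=0$. We have $\|u_t(x)\|\le g_t(x)$. Comparison with $u=0$ in (3) gives $\psi(u_t(x))\le t\|u_t(x)\|$, so also $\|u_t(x)\|\le2t$. The minimizer is unique and locally bounded, hence continuous in $(t,x)$.

**Lemma B.1.** *Let $u=u_t(x)$. For every $y$,*
$$\langle u,y-x\rangle\le t\,\big(g_t(y)-g_t(x)\big)_+ . \tag{5}$$
*If $g_t(x)=g_t(y)$, then*
$$0\le\langle u,x-y\rangle\le\frac{\|x-y\|^2}{2t}. \tag{6}$$

*Proof.* Assume $u\ne0$, since otherwise there is nothing to prove. Using $u+(y-x)/t$ as a candidate in (3) gives
$$g_t(y)\le g_t(x)+\psi\big(u+(y-x)/t\big)-\psi(u). \tag{7}$$
Equality holds at $y=x$. There the right side is differentiable, with gradient $(1+1/\|u\|)u/t$. This vector is therefore the subgradient of the convex function $g_t$ at $x$. This proves (5) and the first inequality in (6).

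If $g_t(y)=g_t(x)$, then (7) forces $\|u+(y-x)/t\|\ge\|u\|$. Squaring gives the second inequality. ∎

**Lemma B.2.** *The map $\Theta$ is a well-defined equivariant bijection from the unit sphere onto $\partial\mathcal K$. It satisfies*
$$\tfrac23\|z-z'\|\le\|\Theta(z)-\Theta(z')\|\le\frac{5R^2}{2\rho}\|z-z'\|.$$

*Proof.* The field in (4) is bounded and continuous for $t\in[1,\rho]$. By Peano's theorem, a $C^1$ solution on this interval passes through any given point at any given time. Along a solution, the candidate $\dot x(t)$ in (3) gives
$$g_{t'}(x(t'))\le g_t(x(t))+\|x(t')-x(t)-(t'-t)\dot x(t)\|.$$
Exchanging $t$ and $t'$ shows that $g_t(x(t))$ has derivative zero, so it is constant.

For two solutions at level $1$, (6) yields
$$0\le\frac{d}{dt}\|x(t)-y(t)\|^2\le\frac2t\|x(t)-y(t)\|^2 .$$
Such solutions are therefore unique in both time directions, and
$$\rho^{-1}\|x(\rho)-y(\rho)\|\le\|x(1)-y(1)\|\le\|x(\rho)-y(\rho)\|. \tag{8}$$
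Thus the flow is a bijection from $\partial\mathcal K_\rho$ onto $\partial\mathcal K$, where $\mathcal K_\rho=\{g_\rho\le1\}$.

Since $\|x\|/R\le g_\rho(x)\le\psi(x/\rho)$, the set $\mathcal K_\rho$ lies between the balls of radii $2\rho/3$ and $R$. Its gauge is $3/(2\rho)$-Lipschitz and at least $1/R$ on the unit sphere. The radial map $z\mapsto z/\gamma_{\mathcal K_\rho}(z)$ therefore has Lipschitz constant at most
$$R+\frac{3R^2}{2\rho}\le\frac{5R^2}{2\rho}.$$
Projection onto the inner ball is nonexpansive and sends the image of $z$ to $(2\rho/3)z$. So the radial map has lower constant at least $2\rho/3$. Combining these bounds with (8) proves the inequalities. Equivariance follows from uniqueness. ∎

**Proof of the geometric part of Theorem 2.** The lifted set in Definition 3.2 lies between the balls of radii $1$ and $\sqrt2\Lambda$. Its boundary map has constants $2/3$ and $5\Lambda^2/\rho$.

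This map commutes with the reflection $s\mapsto-s$. Being bijective, it maps the equator onto $\partial\mathcal K\cap\{s=0\}$. By connectedness, it maps the closed upper hemisphere onto one closed half of $\partial\mathcal K$.

Each half is the graph of a $1$-Lipschitz function over $\sqrt2\,\mathcal C$. Hence $P$ maps it bijectively onto $\mathcal C$, with constants $1/2$ and $1/\sqrt2$. Finally, $E$ maps $\mathcal B$ onto the upper hemisphere with constants $1$ and $2$, because
$$\|E(z)-E(z')\|=\frac{2\|z-z'\|}{\sqrt{(1+\|z\|^2)(1+\|z'\|^2)}}.$$
Multiplying gives $\kappa_1\ge1/3$ and $\kappa_2\le5\sqrt2\Lambda^2/\rho\le8\Lambda^2/\rho$. Every step is equivariant under orthogonal maps of $\mathbb R^n$. ∎

### B.2 Analysis of Algorithm 1

We use the following result of Lacoste-Julien et al. (2012). Suppose that a function is $1$-strongly convex on a closed convex set, and the subgradients used have norm at most $G$. Then $T$ projected subgradient steps, with weighted averaging, give objective gap at most $2G^2/(T+1)$.

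Apply this to (3) on the ball $\|u\|\le2t$, where $G\le4t$. With $O(t^2/h^2)$ gauge calls, Solve attains gap $h^2/2$. Strong convexity then gives
$$\|\tilde u-u_t(x)\|\le h. \tag{9}$$

**Lemma B.3.** *For $h$ below a universal constant, Algorithm 1 returns a point of $\mathcal K$ within $O(R\sqrt{h\log(1/h)})$ of $\Theta(z)$. It makes $O(\rho^2h^{-3}\log(1/h))$ gauge calls.*

*Proof.* Let $(t_j,y_j)$, $0\le j\le J$, be the iterates, and let $\tilde u_j=\mathrm{Solve}(t_j,y_j)$. Since $\rho\le R$, we have $J=O(h^{-1}\log(1/h))$. This gives the bound on calls. Put
$$\eta=5h+8Jh^2=O(h\log(1/h)),$$
and take $h$ small enough that $\eta\le1$. Let $x(t)$ solve (4). It has level $1$, so its speed is at most $1$.

*Step 1: bisection.* The search maintains $g_\rho(\tau_-z)\le1$ and $g_\rho(\tau_+z)\ge1-h^2/2$. Convexity and $g_\rho(0)=0$ give $\tau_-\le\tau^*\le\tau_+/(1-h^2/2)$. At termination $\tau_+-\tau_-\le h^2R$, so
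$$\|y_0-x(\rho)\|\le2h^2R. \tag{10}$$

If $J=0$, go to Step 4. Otherwise $\rho>hR$, and the distance in (10) is at most $2h\rho$. Applying (7) at $y_0$, where $\|u_\rho(y_0)\|\le1$, gives
$$1-5h\le g_\rho(y_0)\le1.$$

*Step 2: the level stays near $1$.* For $t\in[t_{j+1},t_j]$, put $y(t)=y_j-(t_j-t)\tilde u_j$. Suppose that $g_{t_j}(y_j)\le2$. Then $\psi(\tilde u_j)\le4$, so $\|\tilde u_j\|\le2$. The candidate $\tilde u_j$ gives
$$g_t(y(t))\le g_{t_j}(y_j)+h^2/2.$$

For a lower bound, write any candidate as $\tilde u_j+(1+h')v$, where $1+h'=t_j/t\le1+h$. Its objective value at $(t,y(t))$ is
$$\gamma\big(y_j-t_j(\tilde u_j+v)\big)+\psi\big(\tilde u_j+(1+h')v\big).$$
By convexity of $\psi$,
$$\psi(\tilde u_j+(1+h')v)-\psi(\tilde u_j+v)\ge h'\big(\psi(\tilde u_j+v)-\psi(\tilde u_j)\big)\ge-3h\|v\|.$$
Put $d=\|\tilde u_j+v-u_{t_j}(y_j)\|$. By (9), $\|v\|\le d+h$. Strong convexity shows that the objective value is at least
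$$g_{t_j}(y_j)+\tfrac12d^2-3h(d+h)\ge g_{t_j}(y_j)-8h^2 .$$
By induction, $|g_t(y(t))-1|\le\eta$ on $[t_J,\rho]$.

*Step 3: the trajectories stay close.* The difference $x(t)-y(t)$ has speed at most $3$, so its norm is at most $4\rho$. Inside the $j$th interval,
$$-\frac{d}{dt}\frac{\|x-y\|^2}{2}=\langle u_t(x),y-x\rangle+\langle\tilde u_j,x-y\rangle .$$
By (5), the first term is at most $\rho\eta$. By (9) and (5), the second is at most
$$\langle u_{t_j}(y_j),x(t_j)-y_j\rangle+4h\rho+6h\rho\le\rho\eta+10h\rho .$$
The sum is at most $4\rho\eta$. Integrating gives
$$\|x(t_J)-y_J\|^2\le4h^2\rho^2+8\rho^2\eta. \tag{11}$$

*Step 4: the output.* If $t_J=1$, then $u_1=0$ and (9) give $\|p-y_J\|\le h$. Otherwise $t_J\le hR$, so $\|p-y_J\|\le2hR$ and $\|x(t_J)-x(1)\|\le hR$.

In both cases $\gamma(p)\le g_{t_J}(y_J)+h^2/2\le1+2\eta$. The last rescaling therefore moves $p$ by at most $2\eta R$ and makes it feasible. Together with (10) or (11), this bounds the error by $O(R\sqrt\eta)$. ∎

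**Completion of the proof of Theorem 2.** One gauge call to $\mathcal C$ answers one gauge call to the lifted set, and $P(\mathcal K)=\mathcal C$. Run Algorithm 1 at $E(z)$, with $h$ a small constant multiple of $\epsilon^2/\log(1/\epsilon)$, and apply $P$. The error is at most $\epsilon\Lambda$. The number of calls is $O(\rho^2\epsilon^{-6}\log^4(1/\epsilon))=O(\rho^2\epsilon^{-7})$. ∎

## C Lower Bound for General Schemes

Suppose that $\operatorname{Lip}(\Psi_{\mathcal C})\le L$ for all symmetric sets satisfying (1) with inradius at most $4$. It suffices to bound $L$ from below.

The slab $\mathcal C_0$ gives $L\ge31\Lambda/32$. This proves Theorem 1 whenever $\Lambda/\sqrt k$ is below a universal constant. We may therefore assume that $\Lambda/\sqrt k$ exceeds a large universal constant. Since $n\ge\log\Lambda$, the dimension is then large too.

### C.1 Basic Facts

We use the following standard facts. Here $\theta$ is uniform on the unit sphere of $\mathbb R^n$, with $n\ge3$.

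1. A ball of radius $a$ in $\mathbb R^d$ contains a $b$-net of size at most $(1+2a/b)^d$.
2. For $t\in[0,1]$, we have $\Pr(|\theta_1|>t)\le2e^{-nt^2/2}$. Also $\Pr(|\theta_1|\le t)\ge t$, because $|\theta_1|$ has a nonincreasing density.
3. The probability that $\theta$ lies in a given ball of radius $t$ is at most $t^{n-1}$. This follows from monotonicity of surface area for convex bodies.
4. If $\nu=\mathcal N(0,s^2I)$, then $\nu(\mu+F)\ge\nu(F)^2e^{-\|\mu\|^2/s^2}$ for every measurable $F$. This is Cauchy–Schwarz applied to the density ratio of the two shifted Gaussians.

### C.2 Hard Sets with Few Possible Oracle Answers

Let $M=\lfloor\exp(n/(2000\Lambda^2))\rfloor\ge1$, so that $S\le2nM$. A *configuration* is a tuple $X=(x_1,\dots,x_M)$ of vectors of norm $\Lambda$. Write
$$\mathcal H_X=\operatorname{conv}\{\pm x_1,\dots,\pm x_M\},\qquad h_X(a)=\max_j|\langle a,x_j\rangle|.$$
Call $a$ *admissible* if $1/4\le\|a\|\le1$ and $h_X(a)\le1$. Given a list $a_1,\dots,a_m$, define
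$$\mathcal C_X=\{y\in\Lambda\mathcal B:\ |\langle a_i,y\rangle|\le1\text{ for every admissible }a_i\}.$$
This set is symmetric, satisfies (1), and contains every $x_j$.

Its gauge is a maximum of at most $m+1$ terms. Let the oracle answer using the first maximal term. For a fixed list and query, there are then at most $m+1$ possible answers, whatever $X$ is.

**Lemma C.1.** *Put*
$$p=(72\Lambda)^{-2}e^{-n/(20k)},\qquad m=\lceil2n\log(65\Lambda)/p\rceil .$$
*Fix $X$, and draw the list independently from $\nu=\mathcal N(0,I/(4n))$. With probability at least $1-2(65\Lambda)^{-n}$, the set $\mathcal C_X$ has inradius at most $4$ and*
$$\mathcal C_X\subseteq\tfrac98\mathcal H_X+11\sqrt k\,\mathcal B. \tag{12}$$

*Proof.* Consider the symmetric set
$$F_0=\{a:\ 3/8\le\|a\|\le7/8,\ h_X(a)\le1/18\}.$$
If $M=1$, Fact 2 gives $\Pr(h_X(\theta)\le1/18)\ge1/(18\Lambda)$. If $M\ge2$, this probability is at least
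$$1-2Me^{-n/(648\Lambda^2)}\ge1-2M^{-2}\ge\tfrac12 .$$
The norm and direction of a Gaussian vector are independent. For large $n$, the norm condition in $F_0$ has probability at least $1/2$. Hence $\nu(F_0)\ge1/(36\Lambda)$.

Let $y\notin\mathcal H':=\frac98\mathcal H_X+10\sqrt k\,\mathcal B$. By separation, there is a vector $\mu$ with
$$\tfrac98h_X(\mu)+10\sqrt k\,\|\mu\|\le\langle\mu,y\rangle=\tfrac{17}{16}.$$
Thus $h_X(\mu)\le17/18$ and $\|\mu\|\le1/(9\sqrt k)$.

Put $F=F_0\cap\{a:\langle a,y\rangle\ge0\}$, so that $\nu(F)\ge1/(72\Lambda)$. Every $a\in\mu+F$ is admissible and satisfies $\langle a,y\rangle\ge17/16$. Fact 4 gives $\nu(\mu+F)\ge p$.

Take a $1/32$-net of $\Lambda\mathcal B$ with at most $(65\Lambda)^n$ points. We have $(1-p)^m\le(65\Lambda)^{-2n}$. By a union bound, the following both hold with the claimed probability:

- The list meets $F_0$.
- For each net point $y\notin\mathcal H'$, some admissible $a_i$ has $\langle a_i,y\rangle\ge17/16$.

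The first property puts $\mathcal C_X$ in a slab of half-width at most $4$. By the second, every net point within $1/32$ of $\mathcal C_X$ belongs to $\mathcal H'$. This proves (12). ∎

The assumption $k\log(n\Lambda)\le n$ gives
$$(m+1)^k\le e^{O(n)}. \tag{13}$$

**Lemma C.2.** *There is a set $\mathcal L\subset\mathbb R^M$ of size $e^{O(n)}$, independent of $X$, whose elements satisfy $\|\lambda\|_1\le9/8$ and which has the following property. If (12) holds, then every $y\in\mathcal C_X$ is within $13\sqrt k$ of $\sum_i\lambda_ix_i$ for some $\lambda\in\mathcal L$.*

*Proof.* Let $T=\lceil\Lambda^2\rceil$. A point of $\mathcal H_X$ is the mean of a distribution on $\{\pm x_i\}$. The average of $T$ independent samples has mean squared error at most $\Lambda^2/T\le1$. So some such average is within $1$ of the point.

Let $\mathcal L$ consist of $9/8$ times the averages of $T$ signed coordinate vectors. The approximation property follows from (12). If $M=1$, then $|\mathcal L|=T+1=e^{O(n)}$. Otherwise $|\mathcal L|\le(2M)^T\le M^{4\Lambda^2}\le e^n$. ∎

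### C.3 Proof of Theorem 1

*Step 1: fix the list.* Draw $x_1,\dots,x_M$ independently and uniformly from the sphere of radius $\Lambda$. By Fact 2, with probability at least $1-M^2e^{-n/800}$,
$$|\langle x_i,x_j\rangle|\le\Lambda^2/20\qquad(i\ne j). \tag{14}$$
By Lemma C.1 and Fubini's theorem, we can fix one list such that (12), (14) and the inradius bound all hold with probability at least $3/4$ over $X$.

*Step 2: fix the inputs and random seeds.* Take a $\Lambda/(32L)$-net $\mathcal Z$ of $\mathcal B^N$, with $|\mathcal Z|\le(66L/\Lambda)^N$. For each configuration from Step 1 and each $j$, some $z_j\in\mathcal Z$ satisfies
$$\|\Psi_{\mathcal C_X}(z_j)-x_j\|\le\Lambda/16 .$$
Choose the first such point in a fixed ordering.

Draw $n$ independent seeds for the evaluator. The probability that all of them fail at some $z_j$ is at most $M2^{-n}\le1/4$. We can therefore fix the seeds so that, for a set of configurations of probability at least $1/2$, some seed succeeds at each $z_j$. Call these configurations *good*. Each has outputs
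$$y_j\in\mathcal C_X,\qquad\|y_j-x_j\|\le\Lambda/8\qquad(1\le j\le M). \tag{15}$$

*Step 3: count descriptions.* By Lemma C.2, choose $\lambda_j\in\mathcal L$ with
$$\Big\|y_j-\sum_i\lambda_{ji}x_i\Big\|\le13\sqrt k. \tag{16}$$
Describe a good configuration by its stored string and the pairs $(y_j,\lambda_j)$.

Given the string, an output is determined by the input, the seed and the oracle answers. It thus has at most $|\mathcal Z|\cdot n\cdot2^n(m+1)^k$ possible values. Using (13) and $2^S\le4^{nM}$, the number of descriptions is at most
$$\big[e^{O(n)}(66L/\Lambda)^N\big]^M. \tag{17}$$

*Step 4: a description nearly determines the configuration.* We may assume $13\sqrt k\le\Lambda/100$. Taking inner products with $x_j$ and using (14)–(16) gives
$$\frac78\le\frac{\langle y_j,x_j\rangle}{\Lambda^2}\le\lambda_{jj}+\frac9{160}+\frac1{100}.$$
Hence $\lambda_{jj}\ge3/4$ and $\sum_{i\ne j}|\lambda_{ji}|\le3/8$.

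Suppose that good configurations $X$ and $X'$ share a description. Choose $j$ to maximize $\|x_j-x_j'\|$. By (16),
$$\tfrac38\|x_j-x_j'\|\le\Big\|\sum_i\lambda_{ji}(x_i-x_i')\Big\|\le26\sqrt k .$$
So the configurations with a given description lie in a product of $M$ balls of radius $70\sqrt k$. By Fact 3, their probability is at most $(70\sqrt k/\Lambda)^{(n-1)M}$.

*Step 5: compare.* Combining this estimate with (17),
$$\frac12\le\Big[e^{O(n)}\Big(\frac{66L}{\Lambda}\Big)^N\Big(\frac{70\sqrt k}{\Lambda}\Big)^{n-1}\Big]^M .$$
Since $\Lambda/\sqrt k\le e^n$, it follows that
$$(66L/\Lambda)^N\ge e^{-O(n)}(\Lambda/\sqrt k)^n.$$
Taking $N$th roots and using $N\ge n$ proves the Lipschitz bound. The distortion bound follows from (2). ∎

## D Lower Bound for Equivariant Schemes

We show that the map must be nearly radial on a long face of a suitable set.

### D.1 The Hard Set

Put $s=2+\delta^{1/2}k^{1/4}$ and $m=2k$. Let $e=m^{-1/2}(e_1+\dots+e_m)$ and $w=e_{m+1}$. For $i\le m$, define the unit vectors
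$$a_i=\frac es+\sqrt\beta\Big(e_i-\frac e{\sqrt m}\Big),\qquad\beta=\frac{1-s^{-2}}{1-1/m}\ge\frac34 .$$
Set
$$\mathcal C=\{x\in\Lambda\mathcal B:\ |\langle a_i,x\rangle|\le1\text{ for all }i\}.$$
By (2), $\kappa_1\le1$ and $\kappa_2\ge\Lambda$. This proves Theorem 3 if $s>\Lambda/24$, so assume $s\le\Lambda/24$.

For $t\in[\Lambda/4,3\Lambda/4]$, the point $x_t=se+tw$ lies on $\partial\mathcal C$. Let $z_t=\Psi_{\mathcal C}^{-1}(x_t)$, a unit vector.

The set $\mathcal C$ and the point $x_t$ are invariant under permutations of the first $m$ coordinates and sign changes of the coordinates after $m+1$. By equivariance and injectivity, so is $z_t$. Thus $z_t$ lies in the plane $\Pi=\operatorname{span}\{e,w\}$.

**Lemma D.1.** *The distance from $x_t$ to the line $\mathbb Rz_t$ is at most $2s$.*

*Proof.* Write $z=z_t$ and $x=x_t$. Fix a gauge oracle for $\mathcal C$ whose subgradient at $q$ is either some $\pm a_i$ or a multiple of $q$.

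Run the evaluator on $z$, and build a linear isometry $U$ on a growing subspace, starting from $Uz=z$. Handle each query $q$ as follows.

1. If $q$ is outside the domain of $U$, send its new orthogonal direction to the next unused vector among $e_{m+2},\dots,e_n$.
2. Query the fixed oracle at $Uq$, obtaining a value and a subgradient $a$.
3. If $a$ is outside the range of $U$, extend $U$ isometrically by one dimension so that its range contains $a$.
4. Return the value and $U^{-1}a$.

Treat the output $y$ as in the first item. At most $k+1\le n-m-1$ unused coordinate vectors are needed. Finally, extend $U$ to an orthogonal map.

The answers are valid for $U^{-1}\mathcal C$, and equivariance gives $\Psi_{U^{-1}\mathcal C}(z)=U^{-1}x$. Hence $\|Uy-x\|\le\delta$. By construction, there is an index set $I$ of size $k$ such that
$$Uy\in\operatorname{span}\big(\{z\}\cup\{a_i:i\in I\}\cup\{e_{m+2},\dots,e_n\}\big). \tag{18}$$

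Let $b=\frac1k\sum_{i\in I}a_i-e/s$. Then $b\perp\Pi$, and
$$\|b\|^2=\frac{\beta}{2k}\ge\frac3{8k},\qquad\langle b,a_i\rangle=\|b\|^2\quad(i\in I).$$
Take a unit vector $z^\perp\in\Pi$ orthogonal to $z$, and put
$$v=z^\perp-\frac{\langle e,z^\perp\rangle}{s\|b\|^2}\,b .$$
This vector is orthogonal to the span in (18), and $\|v\|^2\le1+3k/s^2$. Therefore
$$|\langle x,z^\perp\rangle|=|\langle x-Uy,v\rangle|\le\delta+\frac{\sqrt3\,\delta\sqrt k}{s}\le1+\frac{\sqrt3\,(s-2)^2}{s}\le2s .\qquad∎$$

### D.2 Proof of Theorem 3

Write $z_t=(\sin\phi_t)e+(\cos\phi_t)w$. Lemma D.1 gives $|s\cos\phi_t-t\sin\phi_t|\le2s$, so
$$|\sin\phi_t|\le3s/t\le\tfrac12 .$$
Since $z_t$ is continuous in $t$, the sign of $\cos\phi_t$ is constant. It follows that
$$\|z_{\Lambda/4}-z_{3\Lambda/4}\|\le\frac2{\sqrt3}\Big(\frac{12s}\Lambda+\frac{4s}\Lambda\Big)\le\frac{19s}\Lambda .$$
The images of these two points are $\Lambda/2$ apart. Hence $\kappa_2\ge\Lambda^2/(38s)$. Since $\kappa_1\le1$, the theorem follows. ∎
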